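# Privacy-Preserving Estimation of Unstable Plants Over Markov Fading Channels Against Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that reports over a Markov fading channel (MFC) can use the packets an eavesdropper misses to protect the state of a plant. Huang, Jia and He proposed such a mechanism, which subtracts a weighted reference from the innovation and rounds the result at random. Their secrecy analysis concerns an eavesdropper who runs the legitimate decoder. In this paper the same mechanism is analyzed against all estimators, including nonlinear and noncausal ones. The plant is linear, Gaussian, observable and controllable, and the filter gains depend only on the channel history. The channels admit arbitrarily long runs of packets that the user receives and the eavesdropper misses.

We prove that, in every exponentially unstable direction, the eavesdropper's error is at least of the order of the open-loop error in probability, and almost surely up to a polynomial factor. This holds for every real weight $a>1$ if the quantization step is at most $\exp(-\kappa_*(1+\log a)^2)$, with $\kappa_*$ independent of $a$. It holds for every step if $a$ is rational. If the distortion rate used in the filter is below one, the user's error covariance is within a constant factor of that of the unquantized Kalman filter, so quantization does not affect stability. With a rational weight and a short prefilter, the mechanism achieves secrecy for every plant and channel of this class for which any mechanism does.

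## 1 Introduction

Wireless state estimation is exposed to eavesdropping, and packet loss offers a defense that needs no key. Tsiamis, Gatsis and Pappas first studied random withholding of data [2] and then introduced state-secrecy codes [3,4]. These codes rely on a *critical event*, in which the user receives a packet that the eavesdropper misses. For an unstable plant, one such event makes the eavesdropper's conditional covariance grow at the open-loop rate [3]. That analysis uses real-valued packets and neglects quantization. Hu et al. [5] obtain mean-square divergence in prescribed directions by encrypting part of the measurement with a key. Wiese et al. [6] treat finite alphabets, with bounded disturbances and a nonstochastic channel.

For the legitimate user, the study of Kalman filtering with packet loss goes back to [8]. Marelli et al. [9] give a necessary and a sufficient stability condition for general plants, which differ only in a boundary case. Liu et al. [10] give the exact condition for a sensor that sends unquantized local estimates over an MFC.

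The closest work is that of Huang, Jia and He [1]; a multi-sensor counterpart is [7]. They combine a quantized privacy-preserving mechanism (PPM) with a recursive privacy-preserving filter (PPF). Their Theorem 2 bounds the user's error under one condition on the encoder and one on the channel. Their Theorem 3 asserts that the eavesdropper's mean error diverges. Its proof follows an eavesdropper who applies the user's recursion to a wrong reference, and so does not show that the state is hidden from a better estimator.

The contributions of this paper, for the model of Section 2, are as follows.

1. **Divergence for every estimator (Theorem 2).** Suppose that arbitrarily long runs of critical events are possible, and that the quantizer is fine enough or the weight is rational. Then the realized error of every eavesdropping estimator diverges almost surely, in every exponentially unstable direction, at least at the open-loop exponential rate. The eavesdropper may use all future interceptions. For rational weights, marginally stable directions are also covered, in probability. A single critical event does not suffice for this mechanism (Proposition 1).

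2. **An exact condition for the user (Theorem 1).** For any distortion rate below one, the PPF is mean-square bounded exactly when the unquantized Kalman filter is. No Gaussian approximation is used, and the encoder condition of [1] is not needed.

3. **The largest possible region (Corollary 2).** With a prefilter and a rational weight, the mechanism achieves secrecy whenever any mechanism can, under the same channel assumption. The stability threshold that appears is the one found in [10] without quantization or secrecy.

Quantized packets carry arithmetic information, so the eavesdropper's posterior is not Gaussian and has no Riccati recursion. We show instead that the intercepted data depend on a certain Gaussian sequence only through its residue modulo a lattice. An entropy argument then bounds what the whole infinite sequence of residues reveals. The principle that a Gaussian vector remains uncertain modulo a fine lattice comes from lattice wiretap coding [11,12]. Here the lattice cannot be designed: the weight and the packet losses determine it.

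Section 2 states the problem, and Section 3 describes the PPM and the PPF. Section 4 analyzes the user and the eavesdropper. Section 5 gives examples, and Section 6 concludes.

*Notations:* $\mathrm{sr}(\cdot)$ is the spectral radius, and $\|\cdot\|$ is the Euclidean or induced norm. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. Floors and residues modulo 1 are taken coordinatewise. $H$, $H_{\rm d}$ and $\mathrm{KL}$ denote Shannon, differential and relative entropy. Logarithms are natural.

## 2 Problem Statement

### 2.1 Dynamic System Model

The plant is
$$x_{k+1}=Ax_k+w_{k+1},\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^{d_x}$ and $y_k\in\mathbb R^{d_y}$. The vectors $x_0\sim\mathcal N(\bar x_0,\bar P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent, with $Q\ge0$ and $R>0$. As in [1], $(A,C)$ is observable and $(A,Q^{1/2})$ is controllable. Put $W_l=\sum_{i<l}A^iQ(A^\top)^i$, so that $W_{d_x}>0$.

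For a direction $c\in\mathbb R^{d_x}$, write $c_n=(A^\top)^nc$. The open-loop error variance in this direction is
$$\sigma_k^2=\mathrm{Var}[c^\top x_k]=c_k^\top\bar P_0c_k+\sum_{n<k}c_n^\top Qc_n. \tag{2}$$
We call $c$ *stable* if $c_n\to0$, *unstable* if $\|c_n\|$ grows exponentially, and *marginal* otherwise. By the Jordan form, a marginal direction has $\|c_n\|$ of exact order $n^\ell$ for some integer $\ell\ge0$. The sequence $\sigma_k$ is bounded if $c$ is stable. Otherwise it tends to infinity, because $W_{d_x}>0$.

### 2.2 Wireless Channel Model

Let $\gamma_k,\gamma_k^e\in\{0,1\}$ indicate reception by the user and by the eavesdropper. The legitimate channel state $\rho_k$ is an ergodic finite Markov chain with transition matrix $\Pi=(p_{nm})$. Given the states, losses are independent and have probability $\mu_m$ in state $m$. The sensor learns $\gamma_k$ through reliable acknowledgments. Define
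$$\Pi_\mu=\Pi\,\mathrm{diag}\{\mu_m\},\qquad \bar\mu=\mathrm{sr}(\Pi_\mu).$$

The triple $(\rho_k,\gamma_k,\gamma_k^e)$ is a function of a joint channel process $\psi=(\psi_k)$, which is independent of the plant and of the quantizer's randomness. A slot, or a value of $\psi_k$, is *critical* if $\gamma_k=1$ and $\gamma_k^e=0$.

**Assumption 1.** The process $\psi$ is an irreducible finite Markov chain whose transition graph contains a cycle of critical states.

The cycle condition says that arbitrarily long runs of critical slots have positive probability. Assumption 1 holds, for example, for independent ergodic MFCs in which every state allows the user to receive and allows the eavesdropper to miss. It also permits correlated channels, and a wiretap channel much better than the legitimate one.

### 2.3 Eavesdropping Estimators

Let $z_k$ be the packet sent in slot $k$. The eavesdropper knows all parameters and has the information
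$$\mathcal I^e=\sigma(\psi_k,\ \gamma_k^ez_k:\ k\ge0).$$
An *eavesdropping estimator* is any sequence $(\hat x_k^e)$ of $\mathcal I^e$-measurable random vectors. This includes the optimal filter and the optimal smoother.

### 2.4 Problem

**Definition 1.** A causal encoder and a causal user estimator $\hat x_{k|k}$ achieve *secrecy* if:

(i) $\mathbb E[x_k-\hat x_{k|k}]=0$ and $\sup_k\mathbb E\|x_k-\hat x_{k|k}\|^2<\infty$;

(ii) $\|x_k-\hat x_k^e\|\to\infty$ in probability for every eavesdropping estimator.

**Problem 1.** Determine when the mechanism of [1] achieves secrecy, and how fast the eavesdropper's error must grow.

**Remark 1.** In [1], condition (ii) reads $\|\mathbb E[x_k-\hat x_k^e]\|\to\infty$. This cannot hold for all estimators, since a conditional mean has mean error zero. For that reason, Definition 1 uses the size of the error itself.

## 3 Privacy-Preserving State Estimation

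### 3.1 Privacy-Preserving Mechanism

The PPM of [1] has a weight $a>1$, a scale $s\ne0$ and a level spacing $\delta>0$. The last two enter only through the *step* $h=|s|\delta$, and we identify a packet with its vector of integer levels.

Let $t_k$ be the last slot before $k$ in which the user received a packet. Then
$$\varepsilon_k=y_k-C\hat x_{k|k-1},\qquad r_k=a^{k-t_k}\bar\varepsilon_{t_k},$$
$$z_k=\Big\lfloor\frac{\varepsilon_k-r_k}{h}+U_k\Big\rfloor,\qquad \bar\varepsilon_k=r_k+hz_k. \tag{3}$$
Here $r_k=0$ if there has been no reception. The $U_k$ are independent, uniform on $[0,1)^{d_y}$, and independent of the plant. They realize the stochastic quantizer of [1].

Condition on the channel, the plant variables and $U_0,\dots,U_{k-1}$. The decoding error $e_k=\bar\varepsilon_k-\varepsilon_k$ then has mean zero and covariance at most $h^2I/4$.

### 3.2 Privacy-Preserving Filter

Starting from $\hat x_{0|-1}=\bar x_0$ and $P_0=\bar P_0$, the PPF of [1] is
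$$
\begin{aligned}
&S_k=CP_kC^\top+R, && K_k=P_kC^\top S_k^{-1},\\
&\hat x_{k|k}=\hat x_{k|k-1}+\gamma_kK_k\bar\varepsilon_k, && \hat x_{k+1|k}=A\hat x_{k|k},\\
&P_{k|k}=P_k-\gamma_kK_k(S_k-V_k)K_k^\top, && P_{k+1}=AP_{k|k}A^\top+Q.
\end{aligned}\tag{4}
$$
The matrix $V_k$, written $s^2R_e$ in [1], is the covariance that the filter assigns to $e_k$. The user does not observe the rounding probabilities, so we take $V_k$ to be any function of the legitimate channel's history with
$$0\le V_k\le h^2I/4,\qquad V_k\le\delta_NS_k, \tag{5}$$
for a fixed *distortion rate* $\delta_N\in(0,1)$. The second bound is automatic when $h^2\le4\delta_N\lambda_{\min}(R)$. The choice $V_k=0$ is allowed for every $h$.

We also consider a *prefiltered scheme*. By observability, there are matrices $G_i$ with $\sum_{i<d_x}G_iCA^{d_x-1-i}=A^{d_x-1}$. The sensor draws independent $\check v_k\sim\mathcal N(0,I_{d_x})$ and forms
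$$\check y_k=\sum_{i<d_x}G_iy_{k-i}+\check v_k\quad(k\ge d_x),\qquad \check y_k=A^k\bar x_0+\check v_k\quad(k<d_x). \tag{6}$$
For $k\ge d_x$, the difference $\check y_k-x_k$ is a fixed linear combination of the noises in slots $k-d_x+1,\dots,k$. The scheme runs (3) and the state updates in (4) with $(y_k,C,K_k,d_y)$ replaced by $(\check y_k,I,I,d_x)$.

## 4 Performance Analysis

### 4.1 Estimation Performance for the Legitimate User

Let $\Sigma_k$ and $\Sigma_{k|k}$ be the true prediction and estimation error covariances of the PPF, given $\psi$. Let $P_k^\circ$ and $P_{k|k}^\circ$ be those of the Kalman filter that receives the unquantized $y_k$ whenever $\gamma_k=1$.

**Theorem 1.** *Consider (1) and (3)–(5), with any $a>1$ and $h>0$, and put*
$$\alpha=1+\frac{h^2}{4(1-\delta_N)\lambda_{\min}(R)}.$$
*The PPF is unbiased, and for every channel realization and every $k$,*
$$P_k\le\alpha P_k^\circ,\qquad P_{k|k}^\circ\le\Sigma_{k|k}\le\alpha^2P_{k|k}^\circ. \tag{7}$$
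*Hence Definition 1(i) holds if and only if $\sup_k\mathbb E\,\mathrm{tr}\,P_{k|k}^\circ<\infty$.*

**Proof.** Fix $\psi$, so that the gains are deterministic. With $F_k=I-\gamma_kK_kC$,
$$x_k-\hat x_{k|k}=F_k(x_k-\hat x_{k|k-1})-\gamma_kK_k(v_k+e_k).$$
By Section 3.1, $e_k$ is centered and uncorrelated with both $v_k$ and $x_k-\hat x_{k|k-1}$. Unbiasedness follows, and
$$\Sigma_{k|k}=F_k\Sigma_kF_k^\top+\gamma_kK_k(R+E_k)K_k^\top,\qquad 0\le E_k\le h^2I/4.$$
The Kalman gain minimizes this expression when $E_k=0$, so induction gives $\Sigma_{k|k}\ge P^\circ_{k|k}$. The matrices $P_{k|k}$ satisfy the same recursion with $V_k$ in place of $E_k$. Since $R+E_k\le\alpha(R+V_k)$, induction also gives $\Sigma_{k|k}\le\alpha P_{k|k}$.

Next, the covariance update in (4) is the Kalman update for the noise covariance
$$\tilde R_k=S_k(S_k-V_k)^{-1}S_k-CP_kC^\top=R+V_k+V_k(S_k-V_k)^{-1}V_k.$$
Diagonalizing $S_k^{-1/2}V_kS_k^{-1/2}\le\delta_NI$ shows that $R\le\tilde R_k\le R+V_k/(1-\delta_N)\le\alpha R$. The Riccati recursion is monotone and jointly homogeneous in the initial and noise covariances. Therefore $P_k\le\alpha P_k^\circ$ and $P_{k|k}\le\alpha P_{k|k}^\circ$. ∎

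Every stability criterion for the unquantized filter, such as that of [9], thus transfers to the PPF. The next statement gives an explicit one. Its threshold is due to [10], and we include the short argument for the present setting.

**Corollary 1.** *Let $\mathrm{sr}(A)\ge1$. If*
$$\mathrm{sr}(A)^2\,\bar\mu<1, \tag{8}$$
*then Definition 1(i) holds, for all $a$ and $h$, for the prefiltered scheme. It also holds for the PPF if $C$ has full column rank. If (8) fails, no causal encoder and estimator satisfy Definition 1(i).*

**Proof.** In both schemes the error covariance at reception times is bounded by a constant. For the PPF, use (7) and $P^\circ_{k|k}\le(C^\top R^{-1}C)^{-1}$. For the prefiltered scheme, the error at such a time is the centered vector $x_k-\check y_k-e_k$.

After $n$ consecutive losses, the mean-square error is $O(\sum_{i\le n}\|A^i\|^2)$. A given run of $n\ge1$ losses has probability $O(\|\Pi_\mu^{n-1}\|)$. The resulting series converges under (8), by Gelfand's formula.

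Conversely, given the channel, the process noises since the last reception are independent of the user's data and of the earlier state. Hence
$$\mathbb E\|x_k-\hat x_{k|k}\|^2\ge\sum_{n=1}^k\mathrm{Prob}\{\gamma_{k-n+1}=\dots=\gamma_k=0\}\,\mathrm{tr}\big(A^{n-1}Q(A^\top)^{n-1}\big).$$
As $k\to\infty$, the $n$th probability tends to $\pi^\top\Pi_\mu^n\mathbf 1\ge(\min_i\pi_i)\bar\mu^n$, where $\pi>0$ is the stationary law of $\rho_k$. The traces with $md_x<n\le(m+1)d_x$ sum to at least $\lambda_{\min}(W_{d_x})\,\mathrm{sr}(A)^{2md_x}$. If (8) fails, the limiting series diverges, and Fatou's lemma completes the proof. ∎

### 4.2 Privacy-Preserving Performance

We first examine the worst case considered in [1], where the eavesdropper misses only one packet.

**Proposition 1.** *Suppose that the PPF satisfies Definition 1(i). An eavesdropper who knows the acknowledgments and misses only $z_{k_0}$ has a causal estimator that, almost surely, equals $\hat x_{k|k}$ for all large $k$.*

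**Proof.** Only the case $\gamma_{k_0}=1$ needs an argument. Unrolling (3) gives
$$a^{k_0-k}\bar\varepsilon_k/h=a^{k_0-k}z_k+\sum_{l<k}\gamma_la^{k_0-l}z_l.$$
The left side tends to zero almost surely, because $\mathbb E\|\bar\varepsilon_k\|^2$ is bounded and $a>1$. For $k>k_0$, the right side is $z_{k_0}$ plus a known vector. Rounding the negative of that vector gives $z_{k_0}$ for all large $k$. The eavesdropper then reruns (4). ∎

Secrecy must therefore come from more than one critical event. For the rest of this section Assumption 1 holds, and the statements cover both the PPF and the prefiltered scheme.

The symbols $\kappa,\kappa_1,\kappa_2,\dots$ and $L_0$ denote positive constants that depend only on the plant, the channel, the prefilter (if used), $\delta_N$ and $\max\{h,1\}$. The unnumbered $\kappa$ may change from line to line. The threshold $n_0$ may also depend on $c$, and is enlarged when necessary.

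The first lemma shows that, during a run of receptions, the gains must act on every direction that is not stable.

**Lemma 1.** *Let $\mathrm{sr}(A)\ge1$, and suppose that $\gamma_l=1$ for $t-d_x\le l<t$.*

*(a) $1+\|K_{t+i}\|\le\kappa_1^{\,i+1}$ for all $i\ge0$.*

*(b) If also $\gamma_l=1$ for $t\le l<t+L_0$, then for every marginal or unstable $c$ and all $n\ge n_0$,*
$$\max_{0\le i<L_0}\|K_{t+i}^\top c_{n-i}\|\ge\kappa_2\|c_n\|.$$

**Proof.** For the prefiltered scheme $K_k=I$, and both claims hold with $L_0=1$. Consider the PPF. The estimate $A\sum_iG_iy_{t-1-i}$ of $x_t$ has a fixed error covariance, so (7) gives $P_t\le\kappa_3I$. Part (a) follows from $P_{l+1}\le AP_lA^\top+Q$ and $\|K_l\|\le\|P_l\|\|C\|\|R^{-1}\|$.

For (b), let $\mathcal U$ be the invariant subspace of $A^\top$ belonging to the eigenvalues of modulus at least one. For each unit vector $u\in\mathcal U$, the sequence $u^\top W_lu$ increases to infinity. By compactness, there is $L_0$ with $u^\top W_{L_0}u\ge\kappa_3+2$ for all such $u$. The vectors $c_n/\|c_n\|$ approach $\mathcal U$. Thus $u=c_{n-L_0}/\|c_{n-L_0}\|$ satisfies $u^\top W_{L_0}u\ge\kappa_3+1$ for $n\ge n_0$.

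We have $P_l\le\kappa_3I$ for $t\le l\le t+L_0$, and (4) gives
$$\kappa_3I\ge P_{t+L_0}\ge W_{L_0}-\sum_{i<L_0}A^{L_0-i}K_{t+i}S_{t+i}K_{t+i}^\top(A^\top)^{L_0-i}.$$
Evaluating at $u$ yields $\sum_i\|S_{t+i}\|\,\|K_{t+i}^\top c_{n-i}\|^2\ge\|c_{n-L_0}\|^2$. These $S_{t+i}$ are bounded, and $\|c_{n-L_0}\|\ge\|A\|^{-L_0}\|c_n\|$. ∎

We now divide time into blocks. Fix an integer $L>L_0$, and a word of $d_x+L$ states obtained by following the cycle in Assumption 1. Scan $\psi$ for successive nonoverlapping occurrences of this word. Let $\tau_m$ be the $(d_x+1)$th slot of the $m$th occurrence, and call $[\tau_m,\tau_{m+1})$ *block $m$*.

By the strong Markov property at the ends of the occurrences, the paths of $\psi$ in the blocks are independent and identically distributed (i.i.d.). From any state, the word is completed within $L+\kappa$ steps with probability at least $\kappa^{-L}$. The lengths $N_m=\tau_{m+1}-\tau_m\ge L$ therefore have geometric tails, and $\mathbb EN_1\le\kappa^L$.

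Let $\mathcal T$ be the set of critical slots from $\tau_1$ on, and let $\mathcal T_m$ be its part in block $m$. For $j\in\mathcal T$, let $j^-$ and $j^+$ be its neighbors in $\mathcal T$. Let $j^*\le j$ be the latest slot immediately preceded by $d_x$ critical slots. Define
$$g_j=j^+-j^*,\qquad B=\kappa_4a,\qquad b_j=hB^{g_j},\qquad J_m=\sum_{j\in\mathcal T_m}\log(1+b_j), \tag{9}$$
where $\kappa_4\ge2$ is fixed in the next proof. For $j\in\mathcal T_m$, the number $g_j\le N_m$ is determined by the path in block $m$. Also $g_j=1$ for $\tau_m\le j<\tau_m+L_0$.

**Lemma 2.** *The system can be realized on a probability space carrying a $\sigma$-algebra $\mathcal H\supseteq\sigma(\psi)$ and i.i.d. vectors $\eta_j\sim\mathcal N(0,I_{d_y})$, independent of $\mathcal H$, with the following properties. For $j\in\mathcal T$, put*
$$u_j=\eta_j/b_j,\qquad \varphi_j=\big(u_j-a^{\,j-j^-}u_{j^-}\big)\bmod1, \tag{10}$$
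*where the subtracted term is omitted for $j=\tau_1$.*

*(a) $\mathcal I^e\subseteq\mathcal F$, where $\mathcal F=\sigma(\mathcal H,\ \varphi_j:j\in\mathcal T)$.*

*(b) For each $c$ and $k$, we have $c^\top x_k=X_0+\sum_{j\in\mathcal T}f_j^\top\eta_j$ with $\mathcal H$-measurable $X_0$ and $f_j$. Here $f_j=0$ for $j>k$, and*
$$\|f_j\|^2\le\sum_{n=0}^{k-j}c_n^\top Qc_n,\qquad f_j=B^{-1}K_j^\top c_{k-j}\ \text{ if } g_j=1,\ k\ge j+d_x. \tag{11}$$

**Proof.** Fix $\psi$. Let $\xi$ be the sequence of independent standard Gaussian variables that generates $w_k$ and $v_k$ through $Q^{1/2}$ and $R^{1/2}$, together with $\check v_k$ if it is present.

*Step 1: impulses.* For $l\ge d_x$ and $u\in\mathbb R^{d_y}$, we construct a perturbation $\iota_l(u)$ of $\xi$, linear in $u$, whose effect is
$$\Delta y_l=u,\qquad \Delta y_k=\gamma_lCA^{k-l}K_lu\ \ (k>l),\qquad \Delta x_k=\gamma_lA^{k-l}K_lu\ \ (k\ge l+d_x). \tag{12}$$
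By controllability, perturb $w_{l+1},\dots,w_{l+d_x}$ so that $\Delta x_{l+d_x}=\gamma_lA^{d_x}K_lu$. Then perturb $v_k$, for $l\le k<l+d_x$, to obtain the required outputs. In the prefiltered scheme, perturb $\check v_k$ for $l\le k<l+2d_x$ instead. In both cases $\iota_l(u)$ is supported on the slots $l,\dots,l+2d_x$, and
$$\|\iota_l(u)\|\le\kappa(1+\|K_l\|)\|u\|.$$

*Step 2: splitting the noise.* Define a linear map by
$$T\eta=\sum_{j\in\mathcal T}\ \sum_{j\le l<j^+}\iota_l\big(ha^{l-j}u_j\big),\qquad u_j=\eta_j/b_j.$$
Lemma 1(a), with $t=j^*$, gives $1+\|K_l\|\le\kappa_1^{g_j}$ for $j\le l<j^+$. At most $2d_x+1$ impulses meet any slot. For finitely supported $\eta$, it follows that
$$\|T\eta\|^2\le\kappa h^2\sum_jg_j(\kappa_1a)^{2g_j}\|u_j\|^2\le\sum_j\|\eta_j\|^2,$$
provided $\kappa_4$ is large enough.

Each row of $T$ has finitely many nonzero entries, and $I-TT^\top$ is a positive semidefinite kernel. Let $\xi'$ be a centered Gaussian sequence with this covariance, independent of $\eta$, $x_0$ and $(U_k)$. Then $\xi'+T\eta$ has the law of $\xi$, so we may take $\xi=\xi'+T\eta$. Set $\mathcal H=\sigma(\psi,x_0,(U_k),\xi')$.

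The state is linear in the noise, which gives the representation in (b). The contribution of $\eta_j$ to $\xi$ has norm at most $\|\eta_j\|$ and vanishes before slot $j$. The Cauchy–Schwarz inequality gives the bound in (11), and (12) gives the formula.

*Step 3: invariance of the intercepted packets.* Keep the variables generating $\mathcal H$ fixed. Replace $u_j$ by $u_j+d_j$, where
$$d_j-a^{\,j-j^-}d_{j^-}\in\mathbb Z^{d_y}\qquad(j\in\mathcal T). \tag{13}$$
Put $D_l=ha^{l-j}d_j$ for $j\le l<j^+$, and $D_l=0$ for $l<\tau_1$. The noise changes by $\sum_l\iota_l(D_l)$. We show by induction that $\Delta\bar\varepsilon_k=D_k$.

If this holds before slot $k$, then
$$\Delta\hat x_{k|k-1}=\sum_{l<k}\gamma_lA^{k-l}K_lD_l,$$
and (12) gives $\Delta\varepsilon_k=D_k$. For $k\le\tau_1$ we have $\Delta r_k=0$. Otherwise, let $j$ be the last element of $\mathcal T$ before $k$. Then $j\le t_k<k\le j^+$, so
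$$\Delta r_k=a^{k-t_k}D_{t_k}=ha^{k-j}d_j.$$
The argument of the floor in (3) is therefore unchanged if $k\notin\mathcal T$. If $k\in\mathcal T$, it changes by the integer vector $d_k-a^{k-k^-}d_{k^-}$. In either case $z_k$ changes by the same amount as that argument. Hence $\Delta\bar\varepsilon_k=D_k$, which completes the induction.

Thus no packet outside $\mathcal T$ changes, and the eavesdropper receives no packet in $\mathcal T$. The sequence defined by $u'_j=\varphi_j+a^{j-j^-}u'_{j^-}$ is $\mathcal F$-measurable, and $u'-u$ satisfies (13). All intercepted packets can therefore be computed from $\mathcal H$ and $u'$. This proves (a). ∎

We next show that the entire sequence of residues says little about one block, once the lattice structure is smoothed out. Bold letters collect the variables of a block, as in $\boldsymbol\eta_m=(\eta_j)_{j\in\mathcal T_m}$. Let $\Xi_m$ consist of $\boldsymbol\eta_m$ and the channel path in block $m$. The $\Xi_m$ are i.i.d. Put
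$$\mathcal G_m=\sigma(\mathcal F,\boldsymbol\eta_1,\dots,\boldsymbol\eta_{m-1}).$$
Let $\upsilon_j$ be uniform on $[-\frac12,\frac12)^{d_y}$, independent of each other and of everything else, and set $\tilde\eta_j=\eta_j+b_j\upsilon_j$. Let $\Gamma_m$ be the product of the laws $\mathcal N(0,(1+b_j^2/12)I)$ over $j\in\mathcal T_m$. Define
$$Z_m=\mathrm{KL}\big(\mathrm{law}(\tilde{\boldsymbol\eta}_m\mid\mathcal G_m)\,\big\|\,\Gamma_m\big).$$

**Lemma 3.** *The variable $Z_m$ is a fixed measurable function of $(\Xi_m,\Xi_{m+1},\dots)$, and $\mathbb EZ_m\le d_y\,\mathbb EJ_1$.*

**Proof.** Given $\mathcal H$ and the earlier blocks, the subtracted term in $\varphi_{\tau_m}$ is known. The residues from block $m$ on are then equivalent to those obtained by treating block $m$ as the first. Given the channel paths of these blocks, their Gaussian variables are independent of $\mathcal H$ and of the earlier blocks. This proves the first claim, and it remains to treat $m=1$.

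In what follows, entropies are computed for fixed $\psi$, and $\mathbb E$ averages over $\psi$. Given the residues, two possible values of $\mathbf u_1$ differ by a nonzero integer vector in the first slot where they differ. This has two consequences.

First, $\mathbf u_1$ is determined by the residues and its integer parts. The coordinates of $u_j$ have variance at most $h^{-2}$, so each $\lfloor u_j\rfloor$ has uniformly bounded entropy. Therefore
$$\bar H_n=\mathbb E\,H(\mathbf u_1\mid\boldsymbol\varphi_{1:n})$$
is finite, and it is nonincreasing in $n$.

Second, the unit cubes centered at the possible values of $\mathbf u_1$ are disjoint, so
$$H_{\rm d}(\mathbf u_1+\boldsymbol\upsilon_1\mid\boldsymbol\varphi_{1:n})=H(\mathbf u_1\mid\boldsymbol\varphi_{1:n}). \tag{14}$$

On the first $n$ blocks, the map $(u_j)\mapsto(u_j-a^{j-j^-}u_{j^-})$ is triangular with determinant one. Splitting its value into integer and fractional parts gives
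$$H_{\rm d}(\mathbf u_{1:n})=H(\mathbf u_{1:n}\mid\boldsymbol\varphi_{1:n})+H_{\rm d}(\boldsymbol\varphi_{1:n})\le H(\mathbf u_{1:n}\mid\boldsymbol\varphi_{1:n}),$$
because the residues lie in a unit cube. Apply the chain rule on the right and average over $\psi$. By the first paragraph,
$$n\,\mathbb EH_{\rm d}(\mathbf u_1)\le\sum_{m=1}^n\mathbb E\,H(\mathbf u_m\mid\mathbf u_{1:m-1},\boldsymbol\varphi_{1:n})=\sum_{m=1}^n\bar H_{n-m+1}.$$
The left side is finite, since $|H_{\rm d}(\mathbf u_1)|=O(N_1^2)$. A nonincreasing sequence has the same limit as its averages, so
$$\bar H_n\ge\mathbb EH_{\rm d}(\mathbf u_1)\quad\text{for every }n. \tag{15}$$

Relative entropy is unchanged when the $j$th vector is divided by $b_j$. Moreover, $\Gamma_1$ has the same second moments as $\tilde{\boldsymbol\eta}_1$, given $\psi$. By (14) and (15),
$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde{\boldsymbol\eta}_1\mid\psi,\boldsymbol\varphi_{1:n})\,\|\,\Gamma_1\big)
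&=\frac{d_y}2\,\mathbb E\sum_{j\in\mathcal T_1}\log\Big(2\pi e\big(b_j^{-2}+\tfrac1{12}\big)\Big)-\bar H_n\\
&\le\frac{d_y}2\,\mathbb E\sum_{j\in\mathcal T_1}\log\big(1+b_j^2/12\big)\le d_y\,\mathbb EJ_1.
\end{aligned}
$$
Relative entropy is continuous along increasing $\sigma$-algebras, so the left side tends to $\mathbb EZ_1$. ∎

**Lemma 4.** *If $h\le1$, then $\mathbb EJ_1\le\kappa_5^L\big(\sqrt h+h^{\kappa_6/\log B}\log(2B)\big)$.*

**Proof.** If $j\in\mathcal T$ and $g_j>2i$, then the $i$ slots before $j$ or the $i$ slots after $j$ contain no run of $d_x$ critical slots. From any state, such a run occurs within a bounded time with probability bounded below. Hence
$$\mathrm{Prob}\{j\in\mathcal T,\ g_j>i\}\le\kappa e^{-i/\kappa},$$
uniformly in $j$ and $L$.

We have $\log(1+b_j)\le\sqrt h$ when $g_j\le\log(1/h)/(2\log B)$, and $\log(1+b_j)\le g_j\log(2B)$ always. Therefore
$$\mathbb E\big[\mathbf 1_{j\in\mathcal T}\log(1+b_j)\big]\le\sqrt h+\kappa h^{\kappa_6/\log B}\log(2B).$$
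By the strong law of large numbers, the time average of $\mathbf 1_{j\in\mathcal T}\log(1+b_j)$ tends to $\mathbb EJ_1/\mathbb EN_1$. Fatou's lemma and $\mathbb EN_1\le\kappa^L$ finish the proof. ∎

We can now prove the main result.

**Theorem 2.** *Consider the plant (1) and the PPM (3), with either the PPF (4)–(5) or the prefiltered scheme, under Assumption 1. There is $\kappa_*>0$, depending only on the plant, the channel, $\delta_N$ and the prefilter (if used), with the following property. Suppose that one of these conditions holds:*

*(F) $a>1$ is any real number, and $h\le\exp\big(-\kappa_*(1+\log a)^2\big)$;*

*(R) $a>1$ is rational, and $h>0$ is arbitrary.*

*Then, for every unstable direction $c$, with $\sigma_k$ as in (2):*

*(i) For each $\epsilon>0$ there are $\vartheta>0$ and $k_1$ such that every eavesdropping estimator satisfies*
$$\mathrm{Prob}\big\{|c^\top(x_k-\hat x_k^e)|\ge\vartheta\sigma_k\big\}\ge1-\epsilon\qquad(k\ge k_1).$$

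*(ii) There is $\nu<\infty$, independent of $c$ and of the estimator, such that every eavesdropping estimator satisfies, almost surely,*
$$|c^\top(x_k-\hat x_k^e)|\ge k^{-\nu}\sigma_k\quad\text{for all large }k.$$

*Under (R), statement (i) also holds for every marginal direction.*

**Proof.** Use the realization of Lemma 2. For fixed $k$, write
$$c^\top(x_k-\hat x_k^e)=X-Y,\qquad X=\sum_{j\in\mathcal T}f_j^\top\eta_j,$$
where $Y=c^\top\hat x_k^e-X_0$ is $\mathcal F$-measurable. In Steps 1–4, $c$ is unstable.

*Step 1: sizes of the coefficients.* Fix $\lambda>1$ smaller than the modulus of every eigenvalue of $A$ outside the closed unit disk. Split $c=c'+c''$, where $c'\ne0$ belongs to the invariant subspace of $A^\top$ for those eigenvalues and $c''$ belongs to the complementary invariant subspace. Then $\|c'_{n-i}\|\le\kappa\lambda^{-i}\|c'_n\|$. Also, $\lambda^{-n}\|c'_n\|$ grows exponentially, while $\|c''_n\|$ grows at most polynomially. It follows that
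$$\|c_{n-i}\|\le\kappa\lambda^{-i}\|c_n\|\qquad(0\le i\le n,\ n\ge n_0). \tag{16}$$
In particular, $\sigma_k\le\kappa\|c_k\|$ for $k\ge n_0$.

For blocks with $\tau_m\le k-n_0$, put
$$\beta_m=\kappa_7\|c_{k-\tau_m}\|,\qquad \zeta=\frac{\kappa_2}{10\kappa_7B}.$$
If $\kappa_7$ is large enough, then $\zeta\le1$, and (11), (16) and Lemma 1(b) give
$$\|f_j\|\le\beta_m\lambda^{-(j-\tau_m)}\quad(j\ge\tau_m),\qquad \max_{\tau_m\le j<\tau_m+L_0}\|f_j\|\ge10\zeta\beta_m. \tag{17}$$
None of these constants depends on $L$. We now take $L$ to be the least integer above $L_0$ with
$$\sqrt{d_y}\,\lambda^{-L}/(1-\lambda^{-1})\le\zeta/10. \tag{18}$$
Thus $L\le\kappa(1+\log a)$.

We claim that there are $\zeta',\theta>0$ and events $\Omega_M$, almost surely occurring for all large $M$, such that
$$\mathrm{Prob}\Big\{\Omega_M,\ \tau_M\le k-n_0,\ |X-Y|\le\zeta'\min_{m\le M}\beta_m\Big\}\le e^{-\theta M}. \tag{19}$$
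The constants and the events will not depend on $c$, $k$ or the estimator.

*Step 2: proof of (19) under (F).* Here $h\le1$, so the constants do not depend on $h$. Each of $L$, $\log B$ and $\log(1/\zeta)$ is at most $\kappa(1+\log a)$. By Lemma 4, a sufficiently large $\kappa_*$ therefore ensures
$$\mathbb EJ_1\le\zeta/(160d_y).$$
Define
$$\mathcal A_m=\big\{Z_m\le\tfrac18,\ J_m\le\zeta/\sqrt{d_y}\big\},\qquad \mathcal B_m=\Big\{\sum_{j\in\mathcal T,\ j\ge\tau_{m+1}}\lambda^{-(j-\tau_m)}\|\eta_j\|\le\zeta\Big\}.$$
By Markov's inequality, Lemma 3 and (18), each event has probability at least $9/10$. Their indicators are fixed functions of $(\Xi_m,\Xi_{m+1},\dots)$. Let $\Omega_M$ be the event that $\mathcal A_m\cap\mathcal B_m$ occurs for at least $3M/4$ indices $m\le M$. Since $4/5>3/4$, Birkhoff's ergodic theorem shows that $\Omega_M$ almost surely occurs for all large $M$.

Note that $\mathcal A_m\in\mathcal G_m$, and consider
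$$\mathcal S_m=\mathcal A_m\cap\{\tau_m\le k-n_0\}\cap\Big\{\Big|\sum_{j\in\mathcal T,\ j<\tau_{m+1}}f_j^\top\eta_j-Y\Big|\le2\zeta\beta_m\Big\}\in\mathcal G_{m+1}.$$
On $\mathcal A_m$ we have $\sum_{j\in\mathcal T_m}b_j\le e^{J_m}-1\le2\zeta/\sqrt{d_y}$. So replacing $\boldsymbol\eta_m$ by $\tilde{\boldsymbol\eta}_m$ changes the sum by at most $\zeta\beta_m$. On $\mathcal S_m$, the variable $\sum_{j\in\mathcal T_m}f_j^\top\tilde\eta_j$ thus lies in a $\mathcal G_m$-measurable interval of length $6\zeta\beta_m$.

Under $\Gamma_m$, that variable is Gaussian with standard deviation at least $10\zeta\beta_m$, by (17). On $\mathcal A_m$, Pinsker's inequality puts the conditional law of $\tilde{\boldsymbol\eta}_m$ within total variation distance $1/4$ of $\Gamma_m$. Therefore
$$\mathrm{Prob}\{\mathcal S_m\mid\mathcal G_m\}\le\frac{6}{10\sqrt{2\pi}}+\frac14<\frac12.$$
Successive conditioning gives $\mathbb E\,3^{\sum_{m\le M}\mathbf 1_{\mathcal S_m}}\le2^M$.

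Take $\zeta'=\zeta$. On the event in (19), the bound (17) shows that $\mathcal A_m\cap\mathcal B_m$ implies $\mathcal S_m$ for each $m\le M$. Hence at least $3M/4$ of these $\mathcal S_m$ occur. This has probability at most $2^M3^{-3M/4}\le e^{-M/8}$, which proves (19).

*Step 3: proof of (19) under (R).* Write $a=p/q$ with positive integers $p,q$, and work on the $\mathcal H$-measurable event $\{\tau_M\le k-n_0\}$. In each block $m\le M$, choose $\mathcal H$-measurably a slot $j\in[\tau_m,\tau_m+L_0)$ and a coordinate $\eta^{(m)}$ of $\eta_j$ whose coefficient $\phi_m$ in $X$ satisfies
$$|\phi_m|\ge\frac{\kappa_2\|c_{k-\tau_m}\|}{B\sqrt{d_y}}. \tag{20}$$
This is possible by (11) and Lemma 1(b).

For this slot, $j^+=j+1$ and $b_j=hB$. Adding a multiple of $\omega=qhB$ to $\eta^{(m)}$ changes both $u_j$ and $au_j$ by integer vectors, so it changes no residue. Condition on $\mathcal H$, on all the other coordinates, and on each $\eta^{(m)}$ modulo $\omega$. Then $Y$ is fixed. The $\eta^{(m)}$ are independent, and each has weights proportional to $e^{-x^2/2}$ on a translate of $\omega\mathbb Z$.

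The total weight on such a translate is at most $1+\sqrt{2\pi}/\omega$. Each of its two points in $[-\omega,\omega)$ therefore has probability at least $\varpi/2$, where
$$\varpi=\frac{2e^{-\omega^2/2}}{1+\sqrt{2\pi}/\omega}.$$
So $\eta^{(m)}$ can be generated as a mixture that, with probability $\varpi$, is uniform on these two points. Let $\mathcal M$ be the set of indices where this component is used. Its size is binomial with parameters $M$ and $\varpi$. Condition further on $\mathcal M$ and on the $\eta^{(m)}$ with $m\notin\mathcal M$. Then
$$X-Y=\text{constant}+\omega\sum_{m\in\mathcal M}\phi_m\chi_m, \tag{21}$$
where the $\chi_m$ are independent and uniform on $\{0,1\}$.

The right side of (20) equals $10\zeta\beta_m/\sqrt{d_y}$. By (17) and (18),
$$|\phi_{m+1}|\le\beta_m\lambda^{-L}\le|\phi_m|/3.$$
The $2^{|\mathcal M|}$ values in (21) are thus at least $\omega\min_m|\phi_m|/2$ apart. With $\zeta'=2\omega\zeta/\sqrt{d_y}$, at most one of them satisfies the inequality in (19). The probability is at most $\mathbb E\,2^{-|\mathcal M|}=(1-\varpi/2)^M$. This proves (19), with $\Omega_M$ the whole space.

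*Step 4: conclusion for unstable directions.* Put $\bar N=2\mathbb EN_1$ and $\Omega'_M=\Omega_M\cap\{\tau_M\le\bar NM\}$. Almost surely, $\Omega'_M$ occurs for all large $M$. If $\bar NM\le k-n_0$, then on this event
$$\min_{m\le M}\beta_m\ge\kappa_7\|A\|^{-\bar NM}\|c_k\|.$$
Since $\sigma_k\le\kappa\|c_k\|$, there is a constant $\nu_0$, independent of $c$, $k$, $M$ and the estimator, such that
$$\mathrm{Prob}\big\{\Omega'_M,\ |c^\top(x_k-\hat x^e_k)|\le e^{-\nu_0M}\sigma_k\big\}\le e^{-\theta M}.$$
For (i), fix $M$ with $\mathrm{Prob}\{(\Omega_M')^c\}+e^{-\theta M}\le\epsilon$. For (ii), take $M=\lceil2\theta^{-1}\log k\rceil$ and apply the Borel–Cantelli lemma.

*Step 5: marginal directions under (R).* Take $L=L_0+1$, $\bar N=2\mathbb EN_1$ and $M=\lfloor k/(2\bar N)\rfloor$. With probability tending to one, $\tau_M\le k/2$. The derivation of (20) and (21) applies to marginal directions as well. Since $\|c_n\|$ has order $n^\ell$ and $\sigma_k=O(k^{\ell+1/2})$, the bound (20) shows that $\min_m|\phi_m|$ is at least a constant times $\sigma_k/\sqrt k$.

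We use Erdős's form of the Littlewood–Offord inequality [13]. If $n$ real numbers have absolute value at least $t>0$, then at most $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt{n+1}$ of their subsets have sums in a given open interval of length $t$.

The interval $[-\vartheta\sigma_k,\vartheta\sigma_k]$ is covered by $O(\vartheta\sqrt k+1)$ open intervals of length $\omega\min_m|\phi_m|$. Also,
$$\mathbb E(|\mathcal M|+1)^{-1/2}\le\big(\mathbb E(|\mathcal M|+1)^{-1}\big)^{1/2}\le(\varpi M)^{-1/2}.$$
Applying the inequality to (21) gives
$$\mathrm{Prob}\{|X-Y|\le\vartheta\sigma_k\}\le O(\vartheta)+o(1)$$
as $k\to\infty$, uniformly over estimators. This proves (i). ∎

**Remark 2.** The order in (i) is the largest possible, because the estimator $\mathbb Ex_k$ has error $\mathcal N(0,\sigma_k^2)$ in direction $c$. Taking $\epsilon=1/2$ shows that the eavesdropper's minimum mean-square error lies between $\vartheta^2\sigma_k^2/2$ and $\sigma_k^2$ for large $k$. Theorem 2 does not assume that the user's filter is stable.

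**Corollary 2.** *For the plant (1) under Assumption 1, some causal mechanism achieves secrecy if and only if*
$$\mathrm{sr}(A)\ge1\quad\text{and}\quad\mathrm{sr}(A)^2\bar\mu<1.$$
*In that case the prefiltered scheme achieves it under (R), and also under (F) if $\mathrm{sr}(A)>1$. If $C$ has full column rank, the same holds for the PPF.*

**Proof.** If $\mathrm{sr}(A)<1$, the estimator $\mathbb Ex_k$ has bounded mean-square error, so Definition 1(ii) fails. The remaining statements follow from Corollary 1 and Theorem 2(i). ∎

## 5 Examples

**Example 1.** The simulation in [1] uses
$$\Pi=\begin{bmatrix}0.1&0.9\\0.5&0.5\end{bmatrix},\qquad(\mu_1,\mu_2)=(0.7,0.1),$$
and a wiretap channel with the same loss probabilities. When the two channels are independent, Assumption 1 holds.

The channel condition of [1] is $\|A\|^2\max_n\sum_jp_{nj}\mu_j<1$. It reads $0.4\|A\|^2<1$, which allows a norm up to about $1.58$, and it is accompanied by an encoder condition. Here $\bar\mu=0.06+\sqrt{0.0316}\approx0.238$, so (8) allows a spectral radius up to about $2.05$.

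With the weight $a=2$ used in [1], any step, and $C$ of full column rank, the PPF achieves secrecy exactly when $1\le\mathrm{sr}(A)<\bar\mu^{-1/2}$. The three-tank plant of [1] is stable, so an eavesdropper who ignores all packets has bounded error for it.

**Example 2.** Take $A=\mathrm{diag}\{2,-2\}$, $C=[1\ \ 1]$, $Q=\bar P_0=I$ and $R=1$, with independent losses of probability $1/8$. This is a degenerate plant of the kind studied in [14,15]. The channel condition of [1] holds, since $4/8<1$, and a fine quantizer meets the encoder condition.

For even $k$, all odd slots before $k$ are lost with probability $8^{-k/2}$. On that event the received outputs are independent of $x_0(1)-x_0(2)$, and $\mathrm{tr}\,P^\circ_{k|k}\ge4^k$. Theorem 1 gives $\mathbb E\,\mathrm{tr}\,\Sigma_{k|k}\ge2^{k/2}$. Thus Theorem 2 of [1] needs a further hypothesis, such as full column rank of $C$. The prefiltered scheme has bounded error for this plant, by Corollary 1.

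## 6 Conclusions

When arbitrarily long runs of critical events are possible, the quantized mechanism of [1] hides every unstable direction of a linear Gaussian plant from every estimator, at the open-loop rate. This holds for all weights if the quantizer is fine enough, and for all steps if the weight is rational. With a distortion rate below one, quantization changes the user's error covariance by at most a constant factor.

No secrecy claim is made for irrational weights with a coarse quantizer, or for marginal directions with irrational weights. The constant $\kappa_*$ has not been optimized. As in [1], the quantizer has infinitely many levels and the acknowledgments are reliable.
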